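# Adaptive Sampling and the √2 Threshold for Bi-criteria Euclidean Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many centers are needed to approximate the best $k$-clustering of $n$ points in Euclidean space of unrestricted dimension, when the cost is the $\ell_p$ norm of the distances to the centers. The answer changes abruptly at approximation factor $\sqrt2$. Every fixed factor above $\sqrt2$ is reached, with constant probability, by $O(k)$ adaptively sampled centers, with a constant independent of $p$. For every fixed factor strictly between $1$ and $\sqrt2$ and every fixed finite $p$, polynomial-time algorithms need $\Theta(pk)$ centers, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Our main result concerns $k$-center ($p=\infty$). Even $k(\ln n)^{1-\epsilon}$ centers do not allow any fixed factor below $\sqrt2$ in polynomial time, unless NP has randomized quasi-polynomial time algorithms, whereas $k(1+\ln n)$ centers allow every fixed factor above $1$. The proof encodes covering problems by randomly labelling the lines of a Reed–Muller code.

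## 1 Introduction

The $k$-median, $k$-means and $k$-center problems belong to one family. Let $X\subseteq\mathbb R^d$ consist of $n\ge2$ points, and let $\mathrm{dist}(x,C)$ be the Euclidean distance from $x$ to a finite set $C\subseteq\mathbb R^d$. For $1\le p<\infty$ put

$$\phi(C)=\sum_{x\in X}\mathrm{dist}(x,C)^p,\qquad \mathrm{cost}(C)=\phi(C)^{1/p}.$$

For $p=\infty$ put $\mathrm{cost}(C)=\max_x\mathrm{dist}(x,C)$. We write $\mathrm{OPT}$ for the least cost of $k$ centers.

An *$(\alpha,\beta)$-approximation* is an algorithm that, with probability at least $2/3$, returns at most $\beta k$ centers of cost at most $\alpha\cdot\mathrm{OPT}$. Centers may lie anywhere in $\mathbb R^d$, and $d$ is part of the input. For $p=2$, the usual $k$-means ratio is $\alpha^2$.

Aggarwal, Deshpande and Kannan [ADK09] showed that a very simple algorithm achieves constant $\alpha$ and $\beta$ for $k$-means: repeatedly pick a point with probability proportional to its current cost. They closed by noting that their argument extends to every finite $p$, with $\beta$ exponential in $p$. This raises two questions. How must $\beta$ really depend on $p$? And what is the best factor that any efficient algorithm can guarantee with $O(k)$ centers across the whole family? We answer both. The best factor turns out to be the one that adaptive sampling already achieves.

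### 1.1 Previous Work

Arthur and Vassilvitskii [AV07] proved that $k$ adaptively sampled centers give an $O(\log k)$ expected ratio for $k$-means. With $O_\epsilon(k)$ centers, [ADK09] obtained $\alpha^2=4+\epsilon$. Wei [Wei16] and Makarychev, Reddy and Shan [MRS20] gave bi-criteria bounds in expectation. Wei's bounds already imply that some absolute constants $\alpha,\beta$ work for all $p$.

The recent analysis of Kaplan and Naori [KN26] gives, for large $\beta$, factors approaching $2$ for $p=1$, about $1.618$ for $p=2$, and $(3^{p-1}+2^{p-1})^{1/p}$ for $p>2$. They also show that adaptive sampling cannot guarantee a factor below $\sqrt2$. For $p=\infty$ the rule becomes Gonzalez's farthest-point algorithm [Gon85].

Slower algorithms do better when $p$ is fixed. Makarychev, Makarychev, Sviridenko and Ward [MMSW16] obtain factor $1+\epsilon$ for $k$-means with $O(k\log(1/\epsilon))$ centers, and Hsu and Telgarsky [HT16] obtain such guarantees greedily. For $k$-center, the core-sets of [BHI02] and greedy set cover give factor $1+\epsilon$ with $O(k\log n)$ centers.

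Much less is known about hardness. With exactly $k$ centers, $k$-center is NP-hard to approximate within $1.82$ even in the plane [FG88]. However, in fixed dimension $O_\epsilon(k)$ centers easily give factor $1+\epsilon$. High-dimensional hardness for $k$-means and $k$-median comes from embedding covering problems [ACKS15, CKL22]. Bhattacharya, Goyal and Jaiswal [BGJ21] exclude a small constant factor when $\beta$ is slightly above $1$. We know of no published bound that excludes a fixed $\alpha>1$ for $k$-center for all constant $\beta$, let alone for nearly logarithmic $\beta$.

### 1.2 Our Results

The table gives the smallest $\beta$ achievable in polynomial time. Hidden constants depend only on $\alpha$.

| | fixed $p<\infty$ | $p=\infty$ |
|---|---|---|
| $\alpha>\sqrt2$ | $O(1)$ | $O(1)$ |
| $1<\alpha<\sqrt2$ | $\Theta(p)$ | between $(\ln n)^{1-\epsilon}$ and $1+\ln n$ |

The lower bound for finite $p$ assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The one for $p=\infty$ holds for every $\epsilon>0$ and assumes $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$.

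In Section 2, we prove that adaptive sampling achieves the first row. For $k$-means this replaces the $4+\epsilon$ of [ADK09] by $2+\epsilon$. In Section 3, we derive the upper bounds in the second row by known methods.

Sections 4 and 5 contain the lower bounds, which are our main contribution. Section 4 shows that any covering problem can be transferred to a system of long lines by labelling the lines at random. Section 5 builds such a system in Euclidean space. Each line fits in a unit ball, while a ball of radius $\alpha<\sqrt2$ contains only $O(1)$ lines and a few stray points.

To handle hyperedges of size $t$ we need $t$ directions and lines of length exponential in $t$. A $t$-dimensional grid would then have more than $2^{t^2}$ points, which would limit the lower bound to about $\sqrt{\log n}$. A Reed–Muller code provides $t$ directions in only $\mathrm{polylog}\,t$ dimensions, and this gives the nearly tight bound. The construction also gives an unconditional gap of $\ln n/(\ln\ln n)^{O(1)}$ between fractional covers by unit balls and integral covers by balls of radius $\alpha$.

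## 2 Reaching √2 by Adaptive Sampling

> **Adaptive sampling**
>
> **Input:** $X\subseteq\mathbb R^d$, an exponent $p\in[1,\infty]$, and a number of steps $t$.
>
> 1. Let $S$ consist of one uniformly random point of $X$.
> 2. While $|S|<t$ and $\mathrm{cost}(S)>0$, add a point $x\in X$ drawn with probability $\mathrm{dist}(x,S)^p/\phi(S)$. For $p=\infty$, add a point farthest from $S$.
>
> **Output:** $S$.

**Theorem 1.** *Let $0<\epsilon\le1/2$ and $p\in[1,\infty]$. After $t=O(k\epsilon^{-3}\log(1/\epsilon))$ steps, $\mathrm{cost}(S)\le(\sqrt2+\epsilon)\mathrm{OPT}$ with probability at least $0.9$. The hidden constant is absolute, and the algorithm uses $O(ntd)$ operations on real numbers.*

The following standard consequence of the parallel axis theorem is the source of $\sqrt2$ in both our upper and our lower bounds.

**Proposition 1.** *If $g$ points at pairwise distance at least $\Delta$ lie in a ball of radius $R$, then $R^2\ge(1-1/g)\Delta^2/2$.*

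*Proof.* Let $c$ be the center of the ball and $\bar x$ the mean of the points. Then

$$gR^2\ge\sum_i\|x_i-c\|^2\ge\sum_i\|x_i-\bar x\|^2=\frac1{2g}\sum_{i,j}\|x_i-x_j\|^2\ge\frac{(g-1)\Delta^2}2.\qquad\square$$

Assume for now that $p<\infty$ and $\epsilon\le1/4$, and put $a=\sqrt2(1+\epsilon)\le2$. Fix an optimal clustering. For a cluster $A$ with center $\mu$, and for $x\in A$, define

$$r_A=\Big(\frac1{|A|}\sum_{y\in A}\|y-\mu\|^p\Big)^{1/p},\qquad s(x)=\max\{\|x-\mu\|,\ \epsilon r_A\}.$$

Call $x$ *bad* if $\mathrm{dist}(x,S)>a\,s(x)$. This is a pointwise version of the bad clusters of [ADK09].

**Lemma 1.** *If $\mathrm{cost}(S)>a(1+\epsilon)^2\mathrm{OPT}$, the next point picked is bad with probability at least $\epsilon/2$.*

*Proof.* We have $\sum_x s(x)^p\le(1+\epsilon^p)\mathrm{OPT}^p\le(1+\epsilon)^p\mathrm{OPT}^p$. So the points that are not bad contribute at most $a^p(1+\epsilon)^p\mathrm{OPT}^p\le\phi(S)/(1+\epsilon)$ to $\phi(S)$. $\square$

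**Lemma 2.** *Suppose $\mathrm{dist}(\mu,S)>10r_A$. Given that the next point picked is a bad point of $A$, it lies within $10r_A$ of $\mu$ with probability at least $2/3$.*

*Proof.* This is trivial if $r_A=0$. Otherwise let $D=\mathrm{dist}(\mu,S)$. A point $x\in A$ with $\|x-\mu\|>10r_A$ satisfies

$$\mathrm{dist}(x,S)\le D+\|x-\mu\|\le\|x-\mu\|\cdot\frac{D}{5r_A}.$$

Such points therefore contribute at most $|A|(D/5)^p$ to $\phi(S)$.

By Markov's inequality, at least half the points of $A$ lie within $2r_A$ of $\mu$. Each of them has $\mathrm{dist}(x,S)\ge4D/5>8r_A$, and so is bad. Together they contribute at least $\frac12|A|(4D/5)^p\ge2|A|(D/5)^p$. $\square$

**Lemma 3.** *Once $\mathrm{dist}(\mu,S)\le10r_A$, at most $O(\epsilon^{-2}\log(1/\epsilon))$ further picks are bad points of $A$.*

*Proof.* If $r_A=0$, no point of $A$ is bad. Otherwise a bad point satisfies $a\,s(x)<10r_A+s(x)$, so $\epsilon r_A\le s(x)\le25r_A$. Cover this range by $O(\epsilon^{-1}\log(1/\epsilon))$ intervals of the form $(R/(1+\epsilon/2),R]$.

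The bad picks with $s(x)$ in one such interval lie within $R$ of $\mu$. Each is at distance more than $aR/(1+\epsilon/2)\ge\sqrt2(1+\epsilon/3)R$ from all earlier picks. By Proposition 1 there are at most $1+3/(2\epsilon)$ of them. $\square$

*Proof of Theorem 1.* Let $p<\infty$, and let the sampling continue until the cost is zero. By Lemma 2, the expected number of bad picks from $A$ made while $\mathrm{dist}(\mu,S)>10r_A$ is at most $3/2$. With Lemma 3, the expected total number of bad picks is $O(k\epsilon^{-2}\log(1/\epsilon))$.

By Lemma 1, the expected number of picks made while the cost exceeds $\sqrt2(1+\epsilon)^3\mathrm{OPT}$ is at most $2/\epsilon$ times this. Apply Markov's inequality and replace $\epsilon$ by $\epsilon/10$.

For $p=\infty$, if the final cost exceeds $(\sqrt2+\epsilon)\mathrm{OPT}$, then so do all pairwise distances in $S$. By Proposition 1, each optimal ball then contains $O(1/\epsilon)$ points of $S$, so $t=O(k/\epsilon)$. $\square$

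## 3 Going Below √2 with More Centers

The next theorem combines a polynomial set of candidate centers, as in [BHI02, MMSW16], with greedy selection, as in [HT16]. We include a proof to make the dependence on $p$ explicit.

**Theorem 2.** *For $0<\epsilon\le1$ and $p\in[1,\infty]$, there is a $(1+\epsilon,\,O_\epsilon(\min\{p,\ln n\}))$-approximation using $n^{O(1/\epsilon^2)}d$ operations. For $p=\infty$ it uses at most $k(1+\ln n)$ centers.*

Let $Q$ be the set of points reachable from a point of $X$ by at most $4/\epsilon^2$ moves of the form $c\mapsto c+\frac\epsilon2(x-c)$ with $x\in X$. Then $|Q|\le n^{O(1/\epsilon^2)}$.

**Lemma 4.** *For every $\mu\in\mathbb R^d$, some $c\in Q$ satisfies $\|x-c\|\le(1+\epsilon)\|x-\mu\|$ for all $x\in X$.*

*Proof.* Start from the point $c\in X$ nearest to $\mu$, at distance $r$. If $r=0$ we are done. Suppose $x$ violates the inequality, and put $h=\|x-c\|\ge r$. Then

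$$\langle x-c,\mu-c\rangle\ge h^2-h\|x-\mu\|\ge\epsilon h^2/2.$$

A move towards $x$ thus decreases $\|\mu-c\|^2$ by at least $\epsilon^2h^2/2-\epsilon^2h^2/4\ge\epsilon^2r^2/4$. This can happen at most $4/\epsilon^2$ times. $\square$

*Proof of Theorem 2.* It suffices to reach factor $1+O(\epsilon)$. By Lemma 4, some $k$ points $C^*\subseteq Q$ have cost at most $(1+\epsilon)\mathrm{OPT}$.

For $p=\infty$, try the distances between $Q$ and $X$ as radii, in increasing order. Stop when greedy set cover, using balls centered in $Q$, covers $X$ with at most $k(1+\ln n)$ balls. The same solution works for $p\ge(\ln n)/\epsilon$, because the $\ell_p$ and $\ell_\infty$ norms then differ by a factor of at most $e^\epsilon$.

For smaller $p$, Theorem 1 gives $O(k)$ centers $S$ with $\phi(S)\le2^p\mathrm{OPT}^p$. Repeatedly add the point of $Q$ that decreases $\phi$ most. Some point of $C^*$ decreases it by at least $(\phi(S)-\phi(C^*))/k$. After $\lceil k(p\ln2+\ln(1/\epsilon))\rceil$ additions,

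$$\phi(S)\le\big((1+\epsilon)^p+\epsilon\big)\mathrm{OPT}^p\le(1+2\epsilon)^p\mathrm{OPT}^p.\qquad\square$$

## 4 Covering Points by Randomly Labelled Lines

We describe a $T$-partite $T$-uniform hypergraph by a nonempty set $F\subseteq[q]^T$ of *patterns*. A set $U\subseteq[T]\times[q]$ *hits* $f\in F$ if $(j,f_j)\in U$ for some $j$, and *misses* it otherwise. The least size of a set that hits all patterns is the vertex cover number $\tau(F)$.

For $T,N\ge2$, a *$(T,N)$-line system* is a finite set $P$ with $T$ partitions, called *directions*, into sets of size $N$, called *lines*. Lines of different directions must share at most one point. Each direction has $L=|P|/N$ lines, and $L\ge N$. We write $\ell_j(x)$ for the line of direction $j$ through $x$.

Give every line $\ell$ an independent uniform label $\lambda(\ell)\in[q]$, and keep the points whose labels form a pattern:

$$X=\{x\in P:\ (\lambda(\ell_1(x)),\dots,\lambda(\ell_T(x)))\in F\}.$$

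If $U$ hits all patterns, then $X$ is covered by the lines whose direction and label form a pair in $U$. Their expected number is $|U|L/q$. We show that no choice of lines does much better, even one made after seeing the labels.

**Theorem 3.** *Let $q\ge2$ and $N\ge(Tq)^{10T}\ln|P|$. Let $B\ge8$ and $\nu\ge1$, and suppose that every $U$ with $|U|\le B$ misses at least $\nu$ patterns. Then, with probability at least $0.9$, every set of at most $BL/(4q)$ lines leaves at least $\nu|P|/(8q^T)$ points of $X$ uncovered.*

The proof summarizes a set of lines by a small sample, and then replaces sparse sets by dense ones, one direction at a time. These ideas come from the container method [ST16] and from transference theorems [CG16]. Containers were applied to covering problems for points and lines in [BS18]. What we need here is that $\log N$ can be nearly linear in $T$, with no independence assumption on the directions.

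Let $W_j$ be the set of pairs $(\ell,a)$, where $\ell$ has direction $j$ and $a\in[q]$. Let $W=\bigcup_jW_j$. For $A_j\subseteq W_j$ define

$$e(A_1,\dots,A_T)=\big|\{(x,f)\in P\times F:\ (\ell_j(x),f_j)\in A_j\text{ for all }j\}\big|.$$

We use the parameters

$$M=Tq\ge4,\qquad\theta=M^{-6},\qquad\xi=\frac1{4T},\qquad\Delta=\frac N{16Tq^T}.$$

Call $J\subseteq W$ *small* if $|J|\le2\theta|W|$. For $v\in W_j$ put

$$d_J(v)=\theta^{-(T-1)}\,e(J\cap W_1,\dots,\{v\},\dots,J\cap W_T),$$

with $\{v\}$ in position $j$. None of these objects depends on the labels.

**Lemma 5.** *Fix $j$ and arbitrary sets $A_i\subseteq W_i$ for $i\ne j$. For $v\in W_j$ let $d(v)=e(A_1,\dots,\{v\},\dots,A_T)$. There is a small $J$ such that*

$$|d_J(v)-d(v)|\le\xi\,d(v)+\Delta\qquad\text{for all }v\in W_j.$$

*Proof.* Put each element of $\bigcup_{i\ne j}A_i$ into $J$ independently with probability $\theta$. Then $J$ is small with probability at least $1/2$.

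Fix $v=(\ell,a)\in W_j$. The variable $d_J(v)$ has mean $d(v)$. It is a sum of contributions from the points $x\in\ell$, each between $0$ and $R=(q/\theta)^T$. These contributions are independent, because two points of $\ell$ share no other line.

Let $s=\xi d(v)+\Delta$, so that $d(v)+s\le2s/\xi$. Bernstein's inequality gives

$$\Pr\big(|d_J(v)-d(v)|>s\big)\le2\exp\Big(-\frac{s^2}{2R(d(v)+s)}\Big)\le2\exp\Big(-\frac{\xi\Delta}{4R}\Big).$$

By our choice of parameters,

$$\frac{\xi\Delta}{4R}=\frac N{256\,T^2q^{2T}M^{6T}}\ge\frac N{M^{10T}}\ge\ln|P|>\ln(4qL).$$

Since $|W_j|=qL$, the probability that some $v$ fails is less than $1/2$. $\square$

A *level set* is a set $\{v\in W_j:d_J(v)>s\}$, where $j\in[T]$, $J$ is small and $s\ge0$. Let $\Lambda\subseteq W$ be the random set of all pairs $(\ell,\lambda(\ell))$.

**Lemma 6.** *With probability at least $0.9$, every level set $Y$ satisfies $|Y\cap\Lambda|\ge|Y|/q-L/M$.*

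*Proof.* For fixed $Y$, the quantity $|Y\cap\Lambda|$ is a sum of $L$ independent indicators and has mean $|Y|/q$. By Hoeffding's inequality, the bound fails with probability at most $\exp(-2L/M^2)$.

Since $|W|=ML$ and $2(1+6\ln M)\le M^3$, the number of small sets is at most

$$\big(e/(2\theta)\big)^{2\theta ML}\le\exp(L/M^2).$$

Each gives at most $T(qL+1)$ level sets. The total failure probability is therefore at most $T(qL+1)\exp(-L/M^2)$. This is below $0.1$ because $L\ge N\ge M^{20}$. $\square$

*Proof of Theorem 3.* Assume the event of Lemma 6. Let $Z$ be a set of at most $BL/(4q)$ lines, of which $z_j$ have direction $j$. Put

$$I_j=\{(\ell,a)\in\Lambda\cap W_j:\ \ell\notin Z\}.$$

The number of uncovered points of $X$ is $e_0=e(I_1,\dots,I_T)$. We construct sets $C_j\subseteq W_j$ for $j=1,\dots,T$ in turn, and write $e_j=e(C_1,\dots,C_j,I_{j+1},\dots,I_T)$.

At step $j$, apply Lemma 5 to $C_1,\dots,C_{j-1},I_{j+1},\dots,I_T$, obtaining $d$ and $J$. Form $C_j$ by deleting from $W_j$ the

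$$r_j=\min\{qL,\ \lceil q(z_j+L/M)\rceil\}$$

elements with the largest values of $d_J$.

Every level set $Y\subseteq W_j$ of $d_J$ satisfies $|Y\cap I_j|\ge|Y|/q-L/M-z_j$. Hence

$$|Y\cap C_j|=\max\{0,|Y|-r_j\}\le q\,|Y\cap I_j|.$$

Integrating over the threshold $s$ gives $\sum_{v\in C_j}d_J(v)\le q\sum_{v\in I_j}d_J(v)$. The sums of $d$ over $C_j$ and over $I_j$ are $e_j$ and $e_{j-1}$. So Lemma 5 yields

$$(1-\xi)e_j-qL\Delta\le q\big((1+\xi)e_{j-1}+L\Delta\big),$$

and therefore

$$e_j\le q\,\frac{1+\xi}{1-\xi}\,(e_{j-1}+2L\Delta).$$

Since $\big(\frac{1+\xi}{1-\xi}\big)^T\le2$, iterating gives

$$e_T\le2q^T(e_0+2TL\Delta)=2q^Te_0+|P|/4.\tag{1}$$

It remains to bound $e_T$ from below. For $x\in P$ let $U_x=\{(j,a):(\ell_j(x),a)\notin C_j\}$. Then $e_T$ is the sum, over $x\in P$, of the number of patterns missed by $U_x$. The average size of $U_x$ is

$$\frac1L\sum_jr_j\le\frac{q|Z|}L+1+\frac TL\le\frac B4+2\le\frac B2.$$

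At least half the points thus have $|U_x|\le B$, so $e_T\ge\nu|P|/2$. With (1) and $\nu\ge1$, this gives $e_0\ge\nu|P|/(8q^T)$. $\square$

## 5 Lower Bounds Below √2

**Theorem 4.** *Fix $1\le\alpha<\sqrt2$ and consider Euclidean $k$-center.*

*(a) If there is a polynomial-time $(\alpha,\beta)$-approximation for some constant $\beta$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*(b) If there is a polynomial-time $(\alpha,(\ln n)^{1-\epsilon})$-approximation for some $0<\epsilon<1$, then $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$.*

**Theorem 5.** *For every $1\le\alpha<\sqrt2$ there is $c_\alpha>0$ such that, for every fixed $p\in[1,\infty)$, there is no polynomial-time $(\alpha,c_\alpha p)$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

Throughout this section, fix a rational $\eta\in(0,1)$ with $\alpha^2<2-\eta$, and a prime $\rho\ge4/\eta$. Hidden constants may depend on $\rho$.

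### 5.1 Lines in a Reed–Muller Code

Using a Reed–Muller code in place of a product space is the idea behind the short code [BGH+15]. The embedding by indicator vectors follows [ACKS15, CKL22]. We need the classical description of the two smallest weights of this code.

**Proposition 2** ([DGM70] for the minimum weight; [Eri74, Gei08] for the second weight). *Let $\rho\ge5$ be prime and $m\ge2$. A nonzero polynomial function $\mathbb F_\rho^m\to\mathbb F_\rho$ of degree at most $\rho-1$ either is a scalar multiple of the indicator of an affine hyperplane, or is nonzero on at least $2(\rho-1)\rho^{m-2}$ points.*

Let $N=\rho^b$ with $b\ge1$, and let $w=\rho^{m-1}$. Let $P$ be the set of maps $x:\mathbb F_\rho^m\to\mathbb F_\rho^b$ whose coordinates are polynomials of degree at most $\rho-1$. Then

$$|P|=N^K,\qquad K=\binom{m+\rho-1}{\rho-1}\le\min\{(m+1)^{\rho-1},\rho^m\}.$$

The indicator of an affine hyperplane $H=\{h=0\}$ is $\mathbf 1_H=1-h^{\rho-1}$. So the sets

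$$\{x+\mathbf 1_H\cdot v:\ v\in\mathbb F_\rho^b\},\qquad x\in P,$$

partition $P$. We call them the lines of direction $H$. Two points of such a line differ exactly on $H$, so lines of different directions share at most one point. This is a $(T,N)$-line system, where the number $T$ of affine hyperplanes satisfies $\rho^m\le T\le2\rho^m$.

Identify $x\in P$ with the vector

$$w^{-1/2}\sum_{z\in\mathbb F_\rho^m}\mathbf e_{z,x(z)}\in\mathbb R^{\rho^mN},$$

where the $\mathbf e_{z,v}$ are the standard basis vectors. Up to a common scale, these are $0/1$ vectors.

**Lemma 7.** *Every line lies in a ball of radius $1$. Two points that share no line are at squared distance at least $4-\eta$.*

*Proof.* All points on the line of direction $H$ through $x$ are at distance $1$ from $w^{-1/2}\sum_{z\notin H}\mathbf e_{z,x(z)}$.

The squared distance between $x$ and $y$ is $2/w$ times the number of $z$ with $x(z)\ne y(z)$. Suppose this number is less than $2w(1-1/\rho)$. By Proposition 2, each nonzero coordinate of the map $x-y$ is a multiple of a hyperplane indicator. Two distinct hyperplanes together contain at least $2w-w/\rho$ points, so only one hyperplane occurs. Hence $x$ and $y$ share a line. All other pairs are at squared distance at least $4-4/\rho\ge4-\eta$. $\square$

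**Lemma 8.** *In any ball of radius $\sqrt{2-\eta}$, all but at most $2\rho^2T^2$ of the points of $P$ can be covered by $\rho$ lines.*

*Proof.* Suppose the ball contains $g$ points, no two on a common line. Proposition 1 and Lemma 7 give $2-\eta\ge(1-1/g)(2-\eta/2)$, so $g\le4/\eta\le\rho$. Taking a maximal such set shows that at most $\rho T$ lines cover all points of $P$ in the ball.

Call a line *heavy* if more than $\rho(T+1)$ of its points lie in the ball. Suppose $\ell_0,\dots,\ell_\rho$ are distinct heavy lines. Choose points $x_i\in\ell_i$ in the ball one at a time, under two restrictions.

- The point $x_i$ lies on no other $\ell_j$. This excludes at most $\rho$ points.
- The point $x_i$ shares no line with an earlier $x_j$. Since $x_j\notin\ell_i$, each of the $T$ lines through $x_j$ meets $\ell_i$ at most once. This excludes at most $\rho T$ points.

A choice is always available, which contradicts $g\le\rho$. So there are at most $\rho$ heavy lines. The non-heavy lines in our cover account for at most $\rho T\cdot\rho(T+1)\le2\rho^2T^2$ points. $\square$

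### 5.2 From Hypergraphs to Point Sets

For $\gamma>0$, call $F$ *$(B,\gamma)$-robust* if every $U$ with $|U|\le B$ misses at least $\gamma|F|$ patterns. Enlarging $q$ by unused labels affects neither robustness nor $\tau(F)$. Put $c_0=1/(44\rho)$.

**Lemma 9.** *Given $F\subseteq[q]^t$ and integers $\kappa\ge1$ and $B\ge8$, with $t\ge2$ and $q\ge2B$, a randomized algorithm constructs an instance $(X,k)$ with $X\subseteq P$. It runs in time polynomial in $|P|$ and the input length, where*

$$\ln|P|=O\big(t(\log t)^{\rho-1}\log(tq)\big).$$

*(a) If $\tau(F)\le\kappa$, then with probability at least $0.8$, some $k$ unit balls cover $X$.*

*(b) If $F$ is $(B,\gamma)$-robust, then with probability at least $0.8$ the following holds. The set $X$ is nonempty, and for every set $C$ of at most $c_0(B/\kappa)k$ centers, at least $\gamma|X|/320$ points of $X$ have $\mathrm{dist}(x,C)>\sqrt{2-\eta}$.*

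*Proof.* Take the least $m\ge2$ with $\rho^m\ge t$, so that $t\le T=O(t)$. Let $N$ be the least power of $\rho$ that is at least $(Tq)^{22T}$. Then $\ln|P|=K\ln N$ obeys the stated bound. Also $\ln|P|\le T\sqrt N$, so $N\ge(Tq)^{10T}\ln|P|$.

Form $X$ as in Section 4 from the patterns $F'=F\times[q]^{T-t}$, and set

$$k=\lceil10\kappa L/q\rceil\le11\kappa L/q.$$

(a) A set of size at most $\kappa$ that hits all of $F$ also hits all of $F'$. The corresponding lines cover $X$. By Markov's inequality there are at most $k$ of them with probability at least $0.9$. Now apply Lemma 7.

(b) Let $|U|\le B$, and let $u_j$ be the number of its pairs in direction $j$. Then $U$ misses at least

$$\gamma|F|\prod_{j>t}(q-u_j)\ge\gamma|F'|(1-B/q)\ge\gamma|F'|/2$$

patterns of $F'$. So Theorem 3 applies with $\nu=\lceil\gamma|F'|/2\rceil$. By Markov's inequality, $|X|\le10|F'||P|/q^T$ with probability at least $0.9$. Assume both events.

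We have $|C|\le BL/(4\rho q)\le L/(8\rho)$. By Lemma 8, the points within $\sqrt{2-\eta}$ of $C$ are covered by at most $BL/(4q)$ lines, apart from at most

$$\frac{\rho T^2L}4=\frac{\rho T^2|P|}{4N}\le\frac{|P|}{16q^T}$$

points. By Theorem 3, at least $\nu|P|/(16q^T)$ points of $X$ remain. This number is positive and at least $\gamma|X|/320$. $\square$

We first record an unconditional consequence. A *fractional cover* puts nonnegative weights on balls so that the balls containing each point have total weight at least $1$.

**Corollary 1.** *For every $1\le\alpha<\sqrt2$ there are instances $(X,k)$, with $n=|X|$ arbitrarily large, such that $X$ has a fractional cover by unit balls of weight at most $k$, but every cover by balls of radius $\alpha$ has size at least $k\ln n/(\ln\ln n)^{O_\alpha(1)}$.*

*Proof.* Let $t=q=2B$, and let $F$ consist of the patterns with at least $B$ entries equal to $1$. A set $U$ of size at most $B$ avoids at least $B$ of the pairs $(j,1)$, and leaves some label free in every direction. So it misses a pattern, and $F$ is $(B,1/|F|)$-robust. Apply Lemma 9(b) with $\kappa=2$.

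Put weight $1/B$ on each line that has label $1$ and belongs to one of the first $t$ directions. This is a fractional cover of expected weight $2L/q$, so its weight is at most $k$ with probability at least $0.9$. With positive probability, we get this fractional cover while every cover of radius $\alpha$ needs more than $c_0Bk/2$ balls. Finally, $\ln n=O(B(\log B)^\rho)$, and $n\to\infty$ as $B\to\infty$. $\square$

### 5.3 The k-Center Problem

We start from a weak form of a theorem of Guruswami, Sachdeva and Saket, who prove hardness up to the larger factor $t/2-1+1/(2t)$. Vertex weights can be removed by duplicating vertices.

**Proposition 3** ([GSS15]). *For every fixed $t\ge8$, given a $t$-partite $t$-uniform hypergraph $H$ with its partition and an integer $\kappa\ge1$, it is NP-hard to distinguish $\tau(H)\le\kappa$ from $\tau(H)\ge(t/4)\kappa$.*

We amplify this gap with the standard composition product. If $H$ and $H'$ have vertex sets $V$ and $V'$, then $H\circ H'$ has vertex set $V\times V'$. To form an edge, choose an edge $f$ of $H$ and an edge $f_v$ of $H'$ for each $v\in f$, and take $\bigcup_{v\in f}\{v\}\times f_v$.

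**Lemma 10.** *If $H$ is $t$-partite $t$-uniform and $H'$ is $t'$-partite $t'$-uniform, then $H\circ H'$ is $tt'$-partite $tt'$-uniform, and $\tau(H\circ H')=\tau(H)\tau(H')$.*

*Proof.* The parts are the products of parts. For $U\subseteq V\times V'$, write $U_v=\{v':(v,v')\in U\}$. The set $U$ misses an edge exactly when, for some edge $f$ of $H$, no $U_v$ with $v\in f$ is a vertex cover of $H'$. So $U$ is a vertex cover exactly when the vertices $v$ for which $U_v$ covers $H'$ form a vertex cover of $H$. $\square$

*Proof of Theorem 4.* Fix an integer $h\ge9$. Take an instance $(H,\kappa_0)$ of Proposition 3 with $4h$ parts and $n_0\ge\kappa_0$ vertices. Let $F$ be the $r$-fold product of $H$, and put

$$t=(4h)^r,\qquad\kappa=\kappa_0^r,\qquad B=h^r\kappa-1,\qquad q=2(hn_0)^r.$$

By Lemma 10, either $\tau(F)\le\kappa$ or $F$ is $(B,1/|F|)$-robust. Construct $(X,k)$ by Lemma 9.

An $(\alpha,\beta)$-approximation with $1\le\beta\le c_0(h^r-1)$ distinguishes the two cases. Accept if $|X|\le k$. Otherwise run the algorithm three times, and accept if some run returns at most $c_0(B/\kappa)k$ centers of cost at most $\sqrt{2-\eta}$. By Lemma 9, the answer is correct with probability greater than $2/3$.

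For (a), take $r=1$ and let $h$ be a large constant. Then $|P|$ is polynomial in $n_0$.

For (b), choose $h$ with $h\ge(4h)^{1-\epsilon/4}$, and take the least $r$ with $t\ge(\ln n_0)^{4/\epsilon}$. Then $\log q=O(t^{\epsilon/4}\log t)$. For large $n_0$ this gives

$$\ln n\le\ln|P|=O\big(t^{1+\epsilon/4}(\log t)^\rho\big)\le t^{1+\epsilon/2}.$$

Consequently

$$(\ln n)^{1-\epsilon}\le t^{1-\epsilon/2}\le c_0(t^{1-\epsilon/4}-1)\le c_0(h^r-1).$$

Since $t$ is polylogarithmic in $n_0$, the whole procedure takes time $2^{\mathrm{polylog}\,n_0}$. $\square$

### 5.4 Finite p

For finite $p$, one distant point is not enough. We need a fraction $2^{-O(\beta)}$ of the points to be distant. The set cover construction of Lund and Yannakakis [LY94] and Feige [Fei98] provides this, and we verify the form that we use.

**Proposition 4** (Label Cover [ALM+98, Raz98, Fei98]). *For every $\delta>0$ the following problem is NP-hard. The input is a bi-regular bipartite graph with sides $V,V'$ and a map $\pi_{uv}:\Sigma\to\Sigma'$ for each edge $(u,v)\in V\times V'$. The degrees and alphabet sizes are bounded in terms of $\delta$. One must distinguish the case that some labelling $\sigma$ satisfies $\pi_{uv}(\sigma(u))=\sigma(v)$ on every edge from the case that every labelling does so on at most a $\delta$ fraction of the edges.*

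**Lemma 11.** *For every integer $s\ge1$ there is $t$ such that, given $F\subseteq[q]^t$ and $\kappa$, it is NP-hard to distinguish $\tau(F)\le\kappa$ from $F$ being $(s\kappa,2^{-16s-1})$-robust. Here $q$ and $\kappa$ are polynomially bounded.*

*Proof.* Take $\delta=1/(256s^2)$ and $\kappa=|V|$. The hypergraph has vertex set $V\times\Sigma$. For each $v\in V'$, each ordered pair $u_1,u_2$ of its neighbors (possibly equal), and each $\omega:\Sigma'\to\{1,2\}$, include the hyperedge

$$\{(u_i,a):\ i\in\{1,2\},\ \omega(\pi_{u_iv}(a))=i\}.$$

If $\sigma$ satisfies all constraints, the $\kappa$ vertices $(u,\sigma(u))$ hit every hyperedge: take $i=\omega(\sigma(v))$. An empty hyperedge would thus reveal that no such $\sigma$ exists, so we may assume there is none.

Now suppose no labelling satisfies more than a $\delta$ fraction. Let $|U|\le s\kappa$ and $U_u=\{a:(u,a)\in U\}$. Choose $(v,u_1,u_2,\omega)$ uniformly. Each $u_i$ is uniform in $V$, so with probability at least $3/4$ both lists $U_{u_1},U_{u_2}$ have size at most $8s$.

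Let $\zeta$ be the probability that both lists are this small and their projections to $\Sigma'$ intersect. Label each $u$ by a random element of its list. Label each $v$ by the projection of an independent random element of the list of a random neighbor. Use arbitrary labels where a list is empty. This satisfies an expected fraction at least $\zeta/(64s^2)$ of the constraints, so $\zeta\le1/4$.

With probability at least $1/2$, then, the lists are small and their projections are disjoint. In that case $\omega$ equals $2$ on the first projection and $1$ on the second with probability at least $2^{-16s}$, and then $U$ misses the hyperedge.

It remains to make the hypergraph partite. Its degrees and hyperedge sizes are bounded. We can therefore color its vertices greedily with a constant number $t-1$ of colors so that no hyperedge repeats a color. Add to each hyperedge a new private vertex for each of the $t$ colors that it lacks. This also makes repeated hyperedges distinct. Both cases are preserved, because a private vertex in $U$ can be replaced by an original vertex of its hyperedge. $\square$

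*Proof of Theorem 5.* Let $a=\log_2(\sqrt{2-\eta}/\alpha)>0$ and $s=\lfloor(ap-10)/16\rfloor$. There is $p_0=p_0(\alpha)\ge1$ such that $s\ge\max\{8,ap/32\}$ for all $p\ge p_0$. Put

$$c_\alpha=\min\{c_0a/32,\ 1/p_0\}.$$

If $p<p_0$, then $c_\alpha p<1$. No approximation is possible with fewer than $k$ centers, as an instance of $k$ distinct points shows.

For $p\ge p_0$, apply Lemma 9 to the instance of Lemma 11, with $B=s\kappa$, $\gamma=2^{-16s-1}$ and $q$ enlarged to at least $2B$. This takes polynomial time because $t$ is constant. Note that $c_\alpha p\le c_0B/\kappa$.

If $k$ unit balls cover $X$, then $\mathrm{OPT}^p\le n$. In an $\alpha$-approximate solution, the number of points farther than $\sqrt{2-\eta}$ from the centers is then at most

$$2^{-ap}n\le2^{-16s-10}n<\gamma n/320.$$

Under the conclusion of Lemma 9(b), every set of at most $c_\alpha pk$ centers leaves at least $\gamma n/320$ such points. Counting these points distinguishes the two cases, as in the proof of Theorem 4. $\square$

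## 6 Conclusion

Across the $\ell_p$ clustering objectives in Euclidean space, $O(k)$ adaptively sampled centers reach every factor above $\sqrt2$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm reaches a fixed factor below $\sqrt2$ with $O(k)$ centers uniformly in $p$. Under our complexity assumptions, factor $1.41$ needs as many centers as factor $1.01$, up to a constant for finite $p$ and up to $(\ln n)^\epsilon$ for $k$-center.

Our reductions are randomized, and the nearly logarithmic bound uses quasi-polynomial time. We leave open whether an $\Omega(\log n)$ bound follows from $\mathrm P\ne\mathrm{NP}$, and what happens at exactly $\alpha=\sqrt2$.
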